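\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nul}{null}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\D}{\mathcal D}
\newcommand{\cdom}{P^\uparrow_{\mathrm{circuit}}}

\title{Eulerian Delta-Matroids Have Quadratic Extension Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Regular matroids are one of the two classical families of regular delta-matroids. The other comes from Euler tours of digraphs with all in- and out-degrees equal to two. We prove that the polytope of such an Eulerian delta-matroid on $n$ elements has extension complexity $O(n^2)$, and that this bound persists when regular matroids are attached along triangles. In contrast with the case of regular matroids, the circuit dominant of an Eulerian delta-matroid can have extension complexity $2^{\Omega(n)}$. We deduce that a vertex-minor-closed class of graphs has compact circuit dominants if and only if it has bounded rank-width.
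\end{abstract}

\maketitle

\section{Introduction}

An \emph{extended formulation} of a polyhedron $P$ is a system of linear equations and inequalities whose solution set is mapped onto $P$ by an affine map. Its \emph{size} is the number of inequalities. The smallest possible size is the \emph{extension complexity} $\xc(P)$.

Aprile and Fiorini~\cite{AF} proved two compactness theorems for a regular matroid $M$ on $n$ elements. First, the independence polytope $P(M)$ has extension complexity $O(n^6)$. Aprile~\cite{Aprile} recently lowered this to $O(\rk(M)\cdot n)$, the bound of Wong~\cite{Wong} and Martin~\cite{Martin} for graphic matroids. Second, the circuit dominant of $M$ has extension complexity $O(n^2)$. The first theorem rests on Seymour's decomposition, and the second on total unimodularity.

Both the greedy algorithm and unimodularity make sense beyond matroids. A \emph{delta-matroid} $\D$ on a finite set $E$ is a nonempty family of \emph{feasible} sets with the following property: for feasible $I,J$ and $e\in I\Delta J$, there is $e'\in I\Delta J$ such that $I\Delta\{e,e'\}$ is feasible. Its polytope is
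\[
B(\D):=\conv\{\chi^I\mid I\text{ is feasible}\}.
\]
It is \emph{regular} if there are a set $X\subseteq E$ and a real skew-symmetric matrix $A$, with all principal minors in $\{0,1\}$, such that $I$ is feasible exactly when $A[I\Delta X]$ is nonsingular. The bases of a regular matroid form a regular delta-matroid; see~\cite{Geelen}.

Bouchet~\cite{Bunimod} found a second family. Let $G$ be a connected digraph with two incoming and two outgoing arcs at each vertex. At a vertex, the incoming arcs can be paired with the outgoing arcs in two ways, which we label \emph{on} and \emph{off}. Call $I\subseteq V(G)$ feasible if turning on exactly the vertices in $I$ produces an Euler tour. This defines the \emph{Eulerian delta-matroid} $\D(G)$, which is regular. The matroids that belong to both families are just the planar ones; see~\cite{BT}.

Do the two theorems of~\cite{AF} hold for this second family? We have not found this question in the literature, nor any polynomial bound on $\xc(B(\D(G)))$. We show that the first theorem holds and the second fails.

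\begin{theorem}[main theorem]\label{thm:main}
Every Eulerian delta-matroid $\D$ on $n$ elements satisfies $\xc(B(\D))\le 8n^2$.
\end{theorem}

The polytope $B(\D(G))$ is affinely isomorphic to the asymmetric traveling salesman polytope of the line digraph of $G$. It also has a topological meaning. Let $\Gamma$ be a graph cellularly embedded in an orientable surface. A \emph{quasi-tree} of $\Gamma$ is a spanning subgraph whose neighborhood has a single boundary curve. The quasi-trees are the feasible sets of $\D(G)$, where $G$ is the medial digraph of $\Gamma$~\cite{Bmaps,CMNR}. The smallest quasi-trees are the spanning trees, so the spanning tree polytope of any connected graph is a face of some $B(\D(G))$. Pelleriti and Pokutta~\cite{PPtree} proved a lower bound of $\Omega(m^3/\log^7m)$ for the spanning tree polytope of $K_m$. Hence the exponent in Theorem~\ref{thm:main} cannot be lowered below $3/2$.

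The central estimate in~\cite{AF} concerns a graphic or cographic matroid to which other matroids are attached by simultaneous $3$-sums. We prove that the center can be Eulerian instead. We call the resulting object a \emph{star sum}; the definition is in Section~\ref{sec:star}.

\begin{theorem}\label{thm:star}
There is a constant $c_1$ such that every star sum $\D$ of a digraph $G$ and binary matroids $M_1,\dots,M_k$ satisfies
\[
\xc(B(\D))\le c_1|V(G)|^2+8\sum_{i=1}^k\xc(P(M_i)).
\]
If the $M_i$ are regular and $\D$ has $n$ elements, then $\xc(B(\D))=O(n^2)$.
\end{theorem}

As in Wong's formulation, we send a unit flow from a root to each possible destination. Here the flow follows an initial segment of the tour. The new ingredient is that capacities bound \emph{differences} of flow values. They express that an initial segment cannot contain the second visit to a vertex without containing the first. No decomposition theorem is needed for Theorem~\ref{thm:main}.

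We turn to circuits. A \emph{signed set} is a pair $S=(S^+,S^-)$ of disjoint subsets of $E$. It is \emph{dependent} if no feasible set contains $S^+$ and avoids $S^-$. A minimal dependent signed set is a \emph{circuit}, and the \emph{circuit dominant} is
\[
\cdom(\D):=\conv\{(\chi^{S^+},\chi^{S^-})\mid S\text{ is a circuit}\}+\R^E_+\times\R^E_+ .
\]
The circuits of a matroid in this sense are its usual circuits and cocircuits. So for regular matroids this polyhedron has extension complexity $O(n^2)$, by~\cite{AF}.

\begin{theorem}\label{thm:cdom}
There are Eulerian delta-matroids $\D_N$ on $O(N)$ elements with $\xc(\cdom(\D_N))=2^{\Omega(N)}$. The same lower bound holds for semidefinite formulations. Moreover, finding a minimum weight circuit of $\D(G)$, given $G$ and nonnegative weights, is NP-hard.
\end{theorem}

Weltge~\cite{Weltge} showed that the cocircuit dominant of a graphic matroid $M$ has extension complexity at most $\xc(P(M))+O(|E(M)|)$. The possibility of a polynomial bound of this kind for binary matroids is raised in~\cite{AF}. By Theorems~\ref{thm:main} and~\ref{thm:cdom}, there is no such bound for regular delta-matroids.

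The paper is organized as follows. Section~\ref{sec:star} defines star sums and derives their rank inequalities. Section~\ref{sec:main} proves Theorem~\ref{thm:main}. Section~\ref{sec:attach} proves Theorem~\ref{thm:star} from a lemma on a pair of polytopes. That lemma is proved in Section~\ref{sec:pair}, which also gives smaller formulations on surfaces. Section~\ref{sec:cdom} treats circuit dominants, and Section~\ref{sec:discussion} lists what remains open. A routine dynamic program is given in the appendix.

\section{Star sums}\label{sec:star}

\subsection{Transitions and splittings}

Throughout, $G$ is a connected digraph, possibly with loops and parallel arcs, and $r\in A(G)$ is a fixed \emph{root} arc. Each vertex has equal in- and out-degree. We call this number its \emph{degree} and assume that it is $2$ or $3$.

At a vertex $v$ of degree $d$, we number the incoming arc ends $a_1,\dots,a_d$ and the outgoing arc ends $b_1,\dots,b_d$, with indices modulo $d$. A \emph{pass} consists of one incoming and one outgoing end at $v$. We write
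\[
p_i:=\{a_i,b_i\},\qquad q_i:=\{a_i,b_{i+1}\}.
\]
A \emph{transition} at $v$ is a partition of its ends into passes. For $d=2$, the transition $\{p_1,p_2\}$ is off and $\{q_1,q_2\}$ is on. More generally, a \emph{splitting} at $v$ is a partition of its ends into blocks, each with equally many incoming and outgoing ends.

Given splittings $\beta=(\beta_v)_{v\in V(G)}$, let $G_\beta$ be the digraph obtained by replacing each vertex with one vertex per block. Let $\nu(\beta)$ be the number of components of $G_\beta$ minus one. A family $\beta$ of transitions is an Euler tour if and only if $\nu(\beta)=0$.

\subsection{Attaching matroids}

Suppose that each vertex $v$ of degree $3$ carries a binary matroid $M_v$ with a triangle $T_v=\{t_1,t_2,t_3\}$, such that $E_v:=E(M_v)\setminus T_v$ spans $M_v$. The triangle has five flats, and we assign a transition to each:
\[
\tau(\emptyset):=\{p_1,p_2,p_3\},\qquad
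\tau(\{t_i\}):=\{q_i,\ p_{i+2},\ \{a_{i+1},b_i\}\},\qquad
\tau(T_v):=\{q_1,q_2,q_3\}.
\]
A set $J\subseteq E_v$ is \emph{admissible} if $J$ is independent and $J\cup T_v$ is spanning in $M_v$. Its \emph{state} is $\cl(J)\cap T_v$.

The \emph{star sum} $\D$ of $G$ and the matroids $M_v$ has as ground set $E$ the disjoint union of the sets $E_v$ and the set of vertices of degree $2$. A set $I\subseteq E$ is feasible if each $I\cap E_v$ is admissible and the following transitions form an Euler tour:
\begin{itemize}
\item at a vertex $v$ of degree $2$, on if $v\in I$ and off otherwise;
\item at a vertex $v$ of degree $3$, the transition $\tau(Z)$, where $Z$ is the state of $I\cap E_v$.
\end{itemize}
Without vertices of degree $3$, we recover $\D(G)$. In terms of embedded graphs, a vertex of degree $3$ stands for a triangular face, and the state records which of its corners are connected through $M_v$.

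\subsection{Rank inequalities}

A signed set $S$ determines splittings $\beta^S$. At a vertex $v$ of degree $2$, the splitting is on if $v\in S^+$, off if $v\in S^-$, and a single block otherwise. At a vertex $v$ of degree $3$, put $S_v^\pm:=S^\pm\cap E_v$ and
\[
X:=\cl(S_v^+)\cap T_v,\qquad Y:=\cl(E_v\setminus S_v^-)\cap T_v .
\]
Then $X\subseteq Y$, and we let
\begin{equation}\label{eq:beta}
\beta^S_v:=\begin{cases}
\tau(X)&\text{if }X=Y,\\
q_i\text{ and its complement}&\text{if }(X,Y)=(\{t_i\},T_v),\\
p_{i+2}\text{ and its complement}&\text{if }(X,Y)=(\emptyset,\{t_i\}),\\
\text{a single block}&\text{if }(X,Y)=(\emptyset,T_v).
\end{cases}
\end{equation}
For such $v$ we also put $n_v(S):=|S_v^+|-\rk(S_v^+)+\rk(M_v)-\rk(E(M_v)\setminus S_v^-)$. Finally, define
\[
\nul(S):=\nu(\beta^S)+\sum_{v\text{ of degree }3}n_v(S),\qquad
\dist(x,S):=\sum_{e\in S^+}(1-x_e)+\sum_{e\in S^-}x_e .
\]
Observe that $I$ is feasible if and only if $\nul(I,E\setminus I)=0$.

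\begin{lemma}\label{lem:rank}
Let $\D$ be a star sum.
\begin{enumerate}
\item[(i)] A signed set $S$ is dependent if and only if $\nul(S)>0$.
\item[(ii)] If $x\in\R^E$ satisfies $\dist(x,S)\ge\nul(S)$ for all signed sets $S$, then $x\in B(\D)$.
\end{enumerate}
\end{lemma}

For $\D(G)$ this follows from the standard theory of delta-matroids~\cite{Bgreedy,BC}. The proof below couples Bouchet's isotropic system of $G$~\cite{Biso} with the matroids $M_v$, and then runs the usual greedy argument.

\begin{proof}
We first express $\nul(S)$ as the dimension of a vector space over $\F_2$. For $f\in\F_2^{A(G)}$, let $f_v$ be the vector of values of $f$ on the ends at $v$. The even-weight vectors on these ends are spanned by the $\chi^{p_i}$ and $\chi^{q_i}$, and the only relation among these is $\sum_i\chi^{p_i}=\sum_i\chi^{q_i}$.

If $v$ has degree $3$, represent the elements of $M_v$ by vectors that span a binary space $W_v$. As $t_1+t_2+t_3=0$, there is a linear map $\sigma$ from the even-weight vectors to $W_v$ with $\sigma(\chi^{p_i})=0$ and $\sigma(\chi^{q_i})=t_i$.

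Let $L$ be the space of all tuples made of:
\begin{itemize}
\item a vector $f\in\F_2^{A(G)}$ such that $f(r)=0$ and every $f_v$ has even weight;
\item for each $v$ of degree $3$, scalars $(c_e)_{e\in E_v}$ and a linear form $\varphi_v$ on $W_v$, such that
\[
\sum_{e\in E_v}c_e\,e=\sigma(f_v)\qquad\text{and}\qquad\varphi_v(t_i)=f_v\cdot\chi^{q_i}\quad(i=1,2,3).
\]
\end{itemize}
For $e\in E_v$ put $c^*_e:=\varphi_v(e)$. For $v$ of degree $2$ put $c_v:=f_v\cdot\chi^{p_1}$ and $c^*_v:=f_v\cdot\chi^{q_1}$. Each member of $L$ thus gives two vectors $c,c^*\in\F_2^E$. Let $L(S)$ be the subspace where $c$ is supported on $S^+$ and $c^*$ on $S^-$. It grows with $S$.

\smallskip
\emph{Step 1: $\dim L(S)=\nul(S)$.}
Project $L(S)$ to the coordinate $f$. The kernel consists, for each $v$ of degree $3$, of a linear dependency on $S_v^+$ and a form vanishing on $E(M_v)\setminus S_v^-$. So it has dimension $\sum_vn_v(S)$.

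We claim that $f$ is in the image exactly when $f(r)=0$ and each $f_v$ is constant on the blocks of $\beta^S_v$. At vertices of degree $2$ this is the definition of $L(S)$. At a vertex of degree $3$, suitable scalars $c_e$ exist if and only if $\sigma(f_v)$ lies in the span of $X$, that is,
\[
f_v=\sum_{i=1}^3\alpha_i\chi^{p_i}+\sum_{t_i\in X}\gamma_i\chi^{q_i}\quad\text{for some }\alpha_i,\gamma_i\in\F_2 .
\]
A suitable $\varphi_v$ exists if and only if $f_v\cdot\chi^{q_i}=\alpha_i+\alpha_{i+1}$ vanishes for all $t_i\in Y$. In each case of~\eqref{eq:beta}, these conditions describe the span of the characteristic vectors of the blocks. This proves the claim, so the image has dimension $\nu(\beta^S)$.

\smallskip
\emph{Step 2: any two members of $L$, the second marked with bars, satisfy}
\begin{equation}\label{eq:orth}
c\cdot\bar c^{\,*}+\bar c\cdot c^*=0 .
\end{equation}
The contribution of a vertex $v$ to the left-hand side is $c_v\bar c^{\,*}_v+\bar c_vc^*_v$ in degree $2$, and $\bar\varphi_v(\sigma(f_v))+\varphi_v(\sigma(\bar f_v))$ in degree $3$. In both cases it is a bilinear form in $f_v$ and $\bar f_v$. Evaluating it on the vectors $\chi^{p_i},\chi^{q_i}$ shows that it equals $f_v\cdot\bar f_v$. Since each arc has two ends, $\sum_vf_v\cdot\bar f_v=0$.

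\smallskip
\emph{Step 3: proof of (i).}
Suppose that $L(S)=0$ and $e\notin S^+\cup S^-$. A nonzero member of $L(S^++e,S^-)$ has $c_e=1$, and a nonzero member of $L(S^+,S^-+e)$ has $\bar c^{\,*}_e=1$. If both existed, they would violate~\eqref{eq:orth}. So we can give signs to the remaining elements one by one, keeping the space zero, and we end with a feasible set. Conversely, if a feasible set $I$ agrees with $S$, then $L(S)\subseteq L(I,E\setminus I)=0$.

\smallskip
\emph{Step 4: proof of (ii).}
It suffices to find, for each $w\in\R^E$, a feasible $I$ with $w\cdot\chi^I\ge w\cdot x$. Number the elements so that $|w_1|\ge\dots\ge|w_n|$, and put $w_{n+1}:=0$. Let $S_i$ be the signed set on the first $i$ elements in which $e$ is positive if $w_e\ge0$ and negative otherwise.

Start with the empty signed set, whose space is zero because $G$ is connected and each $E_v$ is spanning. For $i=1,\dots,n$, add element $i$ with its sign in $S_i$ if the space stays zero, and reject it otherwise. By (i), some feasible $I$ agrees with all accepted elements. When $i$ is rejected, the member of $L$ that causes the rejection has a nonzero coordinate at $i$. It therefore lies in $L(S_i)$ but not in $L(S_{i-1})$. So at most $\nul(S_i)$ of the first $i$ elements are rejected, and
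\[
\dist(\chi^I,S_i)\le\nul(S_i)\le\dist(x,S_i).
\]
We conclude that $w\cdot\chi^I-w\cdot x=\sum_i(|w_i|-|w_{i+1}|)\bigl(\dist(x,S_i)-\dist(\chi^I,S_i)\bigr)\ge0$.
\end{proof}

\section{Proof of main theorem}\label{sec:main}

The \emph{line digraph} of $G$ has the arcs of $G$ as its nodes. Each pass is an arc of the line digraph, directed from its incoming arc to its outgoing arc. For $K\subseteq A(G)$ and a pass $\kappa$ from $a$ to $b$, put
\[
\nabla_K(\kappa):=\chi^K(b)-\chi^K(a).
\]
We say that $\kappa$ \emph{enters} $K$ if $\nabla_K(\kappa)=1$. If $z$ is a real vector on the passes, then $\sum_\kappa z_\kappa\nabla_K(\kappa)$ is the total net inflow of $z$ at the nodes in $K$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G$ have $n$ vertices, all of degree $2$. Each pass $\kappa$ lies in a unique transition $\{\kappa,\bar\kappa\}$. Besides $x\in\R^{V(G)}$, we use variables $y_\kappa$ and $z^e_\kappa$ for all passes $\kappa$ and arcs $e\ne r$. The constraints are
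\begin{align}
&y\ge\mathbf 0,\quad y_{q_1}+y_{q_2}=x_v,\quad y_{p_1}+y_{p_2}=1-x_v&&\text{at each vertex }v,\label{eq:y}\\
&z^e\text{ has net inflow $1$ at $e$ and $0$ at all nodes other than $e,r$}&&\text{for each }e\ne r,\label{eq:flow}\\
&z^e_\kappa-z^e_{\bar\kappa}\le y_\kappa&&\text{for each }e\ne r\text{ and each }\kappa.\label{eq:diff}
\end{align}
There are $4n$ passes and $2n$ arcs, so the size is $4n+(2n-1)\cdot4n=8n^2$.

Consider an Euler tour, traversed starting with $r$. Let $y_\kappa=1$ if $\kappa$ is the first pass of the tour at its vertex, and $y_\kappa=0$ otherwise. Let $z^e$ be the characteristic vector of the passes made before the tour reaches $e$. Then~\eqref{eq:y} and~\eqref{eq:flow} hold. The left-hand side of~\eqref{eq:diff} is positive only if $\kappa$ has been made and $\bar\kappa$ has not, and then $y_\kappa=1$. So the projection of the system contains $B(\D(G))$.

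Conversely, take a solution $(x,y,z)$ and a signed set $S$. Let $K$ be the arc set of a component of $G_{\beta^S}$ that avoids $r$. At each vertex, $K$ has as many incoming as outgoing arcs. Hence $\nabla_K(\bar\kappa)=-\nabla_K(\kappa)$ for every pass $\kappa$. For any $e\in K$, we get
\[
1=\sum_\kappa z^e_\kappa\nabla_K(\kappa)=\sum_{\kappa\text{ enters }K}(z^e_\kappa-z^e_{\bar\kappa})\le\sum_{\kappa\text{ enters }K}y_\kappa .
\]
Add these inequalities over the $\nu(\beta^S)$ choices of $K$. A pass enters at most one component. If it enters one, then its vertex belongs to $S^+\cup S^-$, and its transition is the one that $S$ does not prescribe. By~\eqref{eq:y}, the total $y$-value of all passes in such transitions is $\dist(x,S)$. Thus $\dist(x,S)\ge\nu(\beta^S)=\nul(S)$, and Lemma~\ref{lem:rank} gives $x\in B(\D(G))$.
\end{proof}

\section{A formulation for star sums}\label{sec:attach}

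We now allow vertices of degree $3$. Following an idea of~\cite{AF}, we handle the center of the star by a pair of nested polytopes. Their coordinates $\lambda_{v,\tau}$ are indexed by the vertices $v$ and the transitions $\tau$ at $v$.

For a transition $\tau$ and a splitting $\beta_v$ at $v$, form a digraph on the blocks of $\beta_v$. It has one arc for each pass of $\tau$, from the block of its incoming end to the block of its outgoing end. Let $\delta(\tau,\beta_v)$ be the number of blocks minus the number of components of this digraph.

The inner polytope $P(G)$ is the convex hull of the characteristic vectors of Euler tours. The outer polytope $Q(G)$ consists of all $\lambda\ge\mathbf 0$ with $\sum_\tau\lambda_{v,\tau}=1$ for each $v$ and
\begin{equation}\label{eq:Q}
\sum_v\sum_\tau\delta(\tau,\beta_v)\,\lambda_{v,\tau}\ge\nu(\beta)\qquad\text{for all families of splittings }\beta .
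\end{equation}

\begin{lemma}\label{lem:pair}
There is a polytope $R(G)$ with $P(G)\subseteq R(G)\subseteq Q(G)$ and $\xc(R(G))=O(|V(G)|^2)$.
\end{lemma}

We postpone the proof to Section~\ref{sec:pair}. The next lemma links~\eqref{eq:Q} to the attached matroids.

\begin{lemma}\label{lem:local}
Let $v$ have degree $3$, let $J\subseteq E_v$ be admissible with state $Z$, and let $S$ be a signed set. Then
\[
|S_v^+\setminus J|+|S_v^-\cap J|\ge n_v(S)+\delta(\tau(Z),\beta^S_v).
\]
\end{lemma}

\begin{proof}
Let $X$ and $Y$ be as in~\eqref{eq:beta}. Since $M_v$ is binary, $T_v\cup\{0\}$ is a two-dimensional subspace of $W_v$. The span of $S_v^+\cap J$ meets $T_v$ inside $X\cap Z$, and $X$ lies in the span of $S_v^+$. Therefore
\[
\rk(S_v^+)\ge|S_v^+\cap J|+\rk(X)-\rk(X\cap Z).
\]
The span of $J\setminus S_v^-$ meets $T_v$ inside $Y\cap Z$. Therefore
\[
\rk(E(M_v)\setminus S_v^-)\ge|J\setminus S_v^-|+2-\rk(Y\cap Z).
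\]
Add these inequalities and use $|J|=\rk(M_v)-2+\rk(Z)$. We obtain $|S_v^+\setminus J|+|S_v^-\cap J|\ge n_v(S)+\varepsilon$, where
\[
\varepsilon:=\rk(X)-\rk(X\cap Z)+\rk(Z)-\rk(Y\cap Z).
\]
It remains to check that $\varepsilon=\delta(\tau(Z),\beta^S_v)$.
\begin{itemize}
\item Let $X=Y$. Both numbers are $0$ if $Z=X$. They are $1$ if exactly one of $X,Z$ is a singleton, and $2$ otherwise.
\item Let $(X,Y)=(\{t_i\},T_v)$. Both are $0$ if $t_i\in Z$, which is when $q_i\in\tau(Z)$. Otherwise both are $1$.
\item Let $(X,Y)=(\emptyset,\{t_i\})$. Both are $0$ if $Z\subseteq\{t_i\}$, which is when $p_{i+2}\in\tau(Z)$. Otherwise both are $1$.
\item Let $(X,Y)=(\emptyset,T_v)$. Both are $0$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
For $v$ of degree $3$, let $B_{v,Z}$ be the convex hull of the admissible sets with state $Z$. As in~\cite{AF}, these polytopes can be described by eight minors of $M_v$. The admissible sets with state $\emptyset$ are the bases of $M_v/T_v$, and those with state $T_v$ are the bases of $M_v\setminus T_v$. Those with state $\{t_i\}$ are the sets $J$ for which both $J+t_{i+1}$ and $J+t_{i+2}$ are bases of $M_v$. By Edmonds' matroid intersection theorem~\cite{Edmonds}, their convex hull is the intersection of two base polytopes. The base polytope of a minor is a projection of a face of $P(M_v)$. So the five polytopes $B_{v,Z}$ have formulations of total size at most $8\xc(P(M_v))$.

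Our formulation asks for $\lambda\in R(G)$ such that
\[
x_v=\lambda_{v,\mathrm{on}}\ \text{ in degree }2,\qquad
x|_{E_v}\in\sum_Z\lambda_{v,\tau(Z)}B_{v,Z}\ \text{ in degree }3 .
\]
The Minkowski sum ranges over the states with $B_{v,Z}\ne\emptyset$, and all other coordinates of $\lambda$ at $v$ are set to zero. As in Balas' construction~\cite{Balas}, we express it by multiplying the right-hand side of the formulation of $B_{v,Z}$ by $\lambda_{v,\tau(Z)}$. The total size is as claimed.

Every feasible set gives a solution, because $P(G)\subseteq R(G)$. Conversely, take a solution $(x,\lambda)$ and a signed set $S$. A vertex $v$ of degree $2$ contributes exactly $\sum_\tau\delta(\tau,\beta^S_v)\lambda_{v,\tau}$ to $\dist(x,S)$. For a vertex $v$ of degree $3$, Lemma~\ref{lem:local} shows that $E_v$ contributes at least this sum plus $n_v(S)$. As $\lambda\in Q(G)$, we get $\dist(x,S)\ge\nul(S)$. Hence $x\in B(\D)$ by Lemma~\ref{lem:rank}.

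Finally, each $|E_v|$ is at least $2$, so $|V(G)|\le n$ and $\sum_v|E(M_v)|\le3n$. For regular $M_v$ we have $\xc(P(M_v))=O(|E(M_v)|^2)$ by~\cite{Aprile}, which gives the last statement.
\end{proof}

\section{A formulation for the pair}\label{sec:pair}

\subsection{Flows through vertices of degree three}

We prove Lemma~\ref{lem:pair} in a form that allows each flow to be confined to a part of $G$. A \emph{cover} is a family $\mathcal C$ of pairs $(e,A')$, with $e\in A'\subseteq A(G)-r$, such that every nonempty connected arc set $K\subseteq A(G)-r$ satisfies $e\in K\subseteq A'$ for some pair in $\mathcal C$. Its \emph{cost} is $|V(G)|+\sum_{(e,A')\in\mathcal C}|A'|$. The pairs $(e,A(G)-r)$ with $e\ne r$ form a cover of cost $O(|V(G)|^2)$. So Lemma~\ref{lem:pair} is a special case of the next result.

\begin{proposition}\label{prop:cover}
For every cover there is a polytope $R(G)$ with $P(G)\subseteq R(G)\subseteq Q(G)$ whose extension complexity is at most a constant times the cost of the cover.
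\end{proposition}

\begin{proof}
An \emph{ordered transition} at a vertex of degree $d$ is a transition with its passes listed in some order, $\omega=(\kappa_1,\dots,\kappa_d)$. We use a variable $y_\omega\ge0$ for each ordered transition, and these variables sum to $1$ at each vertex. We define $\lambda_{v,\tau}$ as the sum of $y_\omega$ over the orderings of $\tau$.

Each pair $(e,A')\in\mathcal C$ has its own variables $z_{\omega,j}\ge0$. Here $\omega$ ranges over the ordered transitions at vertices incident with $A'$, and $0\le j\le d$. We require $\sum_jz_{\omega,j}=y_\omega$. The flow on a pass $\kappa$ is defined as the sum of all $z_{\omega,j}$ such that $\kappa$ is among the first $j$ passes of $\omega$. We require this flow to have net inflow $1$ at $e$ and $0$ at the other nodes in $A'$.

Let $R(G)$ be the projection of this system to $\lambda$. The number of inequalities is linear in the cost.

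Given an Euler tour, traversed starting with $r$, put $y_\omega=1$ if $\omega$ lists the passes of the tour at a vertex in the order in which they occur. For such $\omega$, put $z_{\omega,j}=1$ if exactly $j$ of these passes occur before $e$. Set all other variables to zero. This is a solution, so $P(G)\subseteq R(G)$.

Now take any solution and any family of splittings $\beta$. Let $K$ be the arc set of a component of $G_\beta$ that avoids $r$, and use the variables of a pair with $e\in K\subseteq A'$. Then
\begin{equation}\label{eq:mu}
1=\sum_{\omega,j}z_{\omega,j}\sum_{i\le j}\nabla_K(\kappa_i)\le\sum_\omega y_\omega\,\mu(\omega,K),
\qquad\text{where }\ \mu(\omega,K):=\max_{0\le j\le d}\ \sum_{i\le j}\nabla_K(\kappa_i).
\end{equation}
We claim that $\sum_K\mu(\omega,K)\le\delta(\tau,\beta_v)$ whenever $\omega$ is an ordering of the transition $\tau$ at $v$. Given the claim, summing~\eqref{eq:mu} over $K$ yields~\eqref{eq:Q}, and so $R(G)\subseteq Q(G)$.

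To prove the claim, consider the digraph on the blocks of $\beta_v$ that defines $\delta(\tau,\beta_v)$, and discard its loops. Each block is entered as often as it is left, and there are at most three arcs. So each block is entered at most once, and each component is a directed cycle or an isolated block. Mark a block if, in the order $\omega$, it is entered before it is left.

The ends of $K$ at $v$ form a union of blocks. Along any initial segment of $\omega$, the number of entries minus the number of exits is at most $1$ for a marked block, and at most $0$ for any other block. So $\mu(\omega,K)$ is at most the number of marked blocks belonging to $K$. Finally, each component of the digraph on the blocks has an unmarked block: either it is an isolated block, or we take the tail of its earliest arc. Hence at most $\delta(\tau,\beta_v)$ blocks are marked.
\end{proof}

\subsection{Smaller formulations on surfaces}

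Separators were used for spanning tree polytopes in~\cite{FHJP,AFHJW}. With Proposition~\ref{prop:cover}, the same idea applies to quasi-trees.

\begin{corollary}\label{cor:genus}
If a graph with $n$ edges is cellularly embedded in the orientable surface of genus $g$, then the convex hull of its quasi-trees has extension complexity $O(\sqrt{g+1}\cdot n^{3/2})$.
\end{corollary}

\begin{proof}
The medial digraph $G$ has $n$ vertices and embeds in the same surface. By~\cite{GHT}, each subgraph of $G$ with $m$ vertices has a set of $O(\sqrt{(g+1)m})$ vertices whose removal leaves components with at most $2m/3$ vertices.

We build a cover recursively, starting with $W=V(G)$. Choose such a separator of $G[W]$. For each arc $e\ne r$ of $G[W]$ incident with the separator, add the pair $(e,A(G[W])-r)$. Then recurse on the components that remain after deleting the separator. A connected arc set in $G[W]$ either touches the separator or lies in one of these components, so we obtain a cover.

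The sets $W$ at depth $i$ are disjoint and have at most $(2/3)^in$ vertices each. Their pairs cost $O\bigl(n\sqrt{(g+1)(2/3)^in}\bigr)$ in total. Sum over $i$, and use the resulting $R(G)$ in the proof of Theorem~\ref{thm:star}.
\end{proof}

\subsection{The inner polytope is not compact}

We cannot take $R(G)=P(G)$ in Lemma~\ref{lem:pair}. In particular, Theorem~\ref{thm:main} does not extend to Euler tours in digraphs of degree $3$.

\begin{proposition}
For every even $N\ge4$ there is a digraph $G$ with $\binom N2$ vertices, all of degree $3$, such that $\xc(P(G))=2^{\Omega(N)}$.
\end{proposition}

\begin{proof}
The vertices of $G$ are the edges of $K_N$. Its arcs form a directed cycle $C_0$ through all vertices and, for each $u\in V(K_N)$, a directed cycle $C_u$ through the edges at $u$. Number the ends so that these cycles use the passes $p_i$.

Consider the face of $P(G)$ on which only the transitions $\{p_1,p_2,p_3\}$ and $\{q_1,q_2,q_3\}$ occur. For a tour in this face, let $F\subseteq E(K_N)$ be the set where the second one is used. Then $F$ covers each $u$, since otherwise $C_u$ would remain a separate closed trail. So $|F|\ge N/2$, with equality only if $F$ is a perfect matching. Conversely, every perfect matching gives a tour: each of its edges $uu'$ merges $C_u$ and $C_{u'}$ into the trail containing $C_0$. Thus the perfect matching polytope of $K_N$ is affinely isomorphic to a face of $P(G)$. Its extension complexity is $2^{\Omega(N)}$ by Rothvoss~\cite{Rothvoss}.
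\end{proof}

\section{The circuit dominant of an Eulerian delta-matroid}\label{sec:cdom}

In this section all degrees are $2$, and we regard a signed set as a set of transitions. Call $K\subseteq A(G)$ \emph{balanced} if it has equally many incoming and outgoing arcs at each vertex. Its \emph{boundary} $\partial K$ has one transition for each vertex where $K$ has exactly one incoming and one outgoing arc, namely the transition that pairs these two arcs. Complementary sets have the same boundary.

By Lemma~\ref{lem:rank}(i), a signed set $S$ is dependent if and only if $G_{\beta^S}$ is disconnected. This happens exactly when $S\supseteq\partial K$ for a nonempty balanced $K\ne A(G)$. Hence
\begin{equation}\label{eq:cdom}
\cdom(\D(G))=\conv\{\chi^{\partial K}\mid K\text{ balanced},\ \emptyset\ne K\ne A(G)\}+\R_+^{2|V(G)|}.
\end{equation}

\begin{proposition}\label{prop:stab}
Given a graph $H$, one can construct in polynomial time a digraph $G$ with at most $6(|V(H)|+|E(H)|)$ vertices such that the stable set polytope of $H$ is a projection of a face of $\cdom(\D(G))$.
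\end{proposition}

\begin{proof}
Consider the following equations over the integers, in $0/1$ variables $\theta_0,\theta_1,\xi_u,\xi'_u,\eta_{uw}$:
\begin{align}
\xi_u+\xi'_u&=\theta_1+\theta_0&&(u\in V(H)),\label{eq:vertex}\\
\xi_u+\xi_w&=\eta_{uw}+\theta_0&&(uw\in E(H)).\label{eq:edge}
\end{align}
If $\theta_0=\theta_1$, they force all variables to be equal. Complementing all variables preserves the equations. So, up to complementation, the nonconstant solutions are those with $\theta_0=0$ and $\theta_1=1$. These correspond bijectively, through $\xi$, to the stable sets of $H$.

For each equation, create two vertices $v,v'$. Add two arcs from $v'$ to $v$, labeled by the variables on the left, and two arcs from $v$ to $v'$, labeled by the variables on the right. To \emph{tie} two arcs, subdivide both and identify the two new vertices; the halves keep their labels. Tie the occurrences of each variable together in a chain. This takes at most four ties per equation. The resulting digraph $G$ has all degrees equal to $2$. It is connected because $\theta_0$ occurs in every equation.

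The boundary of a balanced set $K$ avoids all ties if and only if $\chi^K$ is constant on the arcs of each label. So the balanced sets with this property are exactly the solutions of~\eqref{eq:vertex} and~\eqref{eq:edge}.

Let $v_u$ be the vertex $v$ created for equation~\eqref{eq:vertex}. Let $s_u$ be the transition at $v_u$ that pairs $\xi_u$ with $\theta_1$, and let $s'_u$ be the other one. For a solution with $\theta_0=0$ and $\theta_1=1$, the boundary contains $s_u$ if $\xi_u=1$, and $s'_u$ if $\xi_u=0$.

In~\eqref{eq:cdom}, set the coordinates of all transitions at ties to zero. On this face, the inequalities $x_{s_u}+x_{s'_u}\ge1$ are valid. The smaller face on which they are all tight projects onto the stable set polytope of $H$, via the coordinates $x_{s_u}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cdom}]
Pelleriti and Pokutta~\cite[Main Theorem 4]{PPexp} proved that, for all large $N$, there is an $N$-vertex graph of bounded degree whose stable set polytope has linear and semidefinite extension complexity $2^{\Omega(N)}$. Apply Proposition~\ref{prop:stab} to this graph. Neither complexity increases when we pass to a face or a projection, which proves the lower bounds.

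For the hardness statement, let $H$ be any graph with $N$ vertices. Give weight $N+1$ to the transitions at ties, weight $1$ to each $s'_u$, and weight $0$ to all others. The minimum weight of a circuit is then $N$ minus the stability number of $H$.
\end{proof}

Theorem~\ref{thm:cdom} leads to a classification. For a simple graph $H$, let $\D_H$ be the delta-matroid whose feasible sets index the nonsingular principal submatrices of the adjacency matrix of $H$ over $\F_2$. A \emph{vertex-minor} of $H$ is a graph obtained from $H$ by local complementations and vertex deletions.

\begin{corollary}\label{cor:dichotomy}
Let $\mathcal H$ be a class of graphs closed under vertex-minors. Let $h(n)$ be the maximum of $\xc(\cdom(\D_H))$ over the graphs $H\in\mathcal H$ with at most $n$ vertices. If $\mathcal H$ has bounded rank-width, then $h(n)=O(n)$. Otherwise $h(n)=2^{\Theta(n)}$.
\end{corollary}

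\begin{proof}
The first case is Lemma~\ref{lem:rw} in the appendix. In the second case, $\mathcal H$ contains every circle graph, by the grid theorem for vertex-minors~\cite{GKMW}. Up to taking the symmetric difference of all feasible sets with a fixed set, $\D(G)$ equals $\D_H$, where $H$ is the circle graph of an Euler tour of $G$; see~\cite{Bunimod,BT}. This operation only permutes the coordinates of the circuit dominant. So Theorem~\ref{thm:cdom} gives $h(n)=2^{\Omega(n)}$. The upper bound holds because there are at most $3^n$ circuits.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have not proved that $B(\D)$ is compact for \emph{every} regular delta-matroid. This now holds for both classical families, and Theorem~\ref{thm:star} combines them along triangles. However, we know of no analogue of Seymour's theorem that reduces the general case to these. This is the main problem left open.

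Our proofs also depend on the orientation of $G$. In an undirected $4$-regular graph, both passes of a tour at a vertex can enter the same component $K$. The identity $\nabla_K(\bar\kappa)=-\nabla_K(\kappa)$ then fails. Is the convex hull of the Euler tours of an undirected $4$-regular graph compact? A positive answer would cover quasi-trees in nonorientable surfaces.

Finally, the delta-matroids in Theorem~\ref{thm:cdom} are not matroids. So our separation does not decide whether Weltge's inequality has a polynomial version for binary matroids.

\appendix

\section{Proof missing from Section~\ref{sec:cdom}}

The following lemma is an instance of the standard passage from dynamic programs to extended formulations~\cite{MRC}.

\begin{lemma}\label{lem:rw}
If $H$ has $n$ vertices and rank-width $k$, then $\xc(\cdom(\D_H))\le2^{O(k+1)}n$.
\end{lemma}

\begin{proof}
Let $A$ be the adjacency matrix of $H$ over $\F_2$, and let $V:=V(H)$. For $\xi\in\F_2^V$, put $c:=\xi$ and $c^*:=A\xi$. As $A$ is symmetric, these vectors satisfy~\eqref{eq:orth}. By the argument in Step~3 of Lemma~\ref{lem:rank}, a signed set $S$ is dependent if and only if some $\xi\ne0$ is supported on $S^+$ while $A\xi$ is supported on $S^-$. Call $\xi\ne0$ \emph{good} if $\xi$ and $A\xi$ have disjoint supports. It suffices to formulate the convex hull of the $0/1$ vectors $(\xi,A\xi)$ with $\xi$ good, since passing to the dominant costs $2n$ more inequalities.

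Take a rooted binary tree with leaf set $V$ such that, for each node, the set $W$ of leaves below it satisfies $\rk A[W,V\setminus W]\le k$. We identify the node with $W$. A vector $\xi$ labels it with the triple
\[
g_W:=A[V\setminus W,W]\,\xi_W,\qquad h_W:=A[W,V\setminus W]\,\xi_{V\setminus W},\qquad\text{the bit }[\xi_W\ne0].
\]
A node has at most $2^{2k+1}$ possible labels. For good $\xi$, the labels obey the following local rules.
\begin{itemize}
\item If $W$ has children $W_1,W_2$, then $g_W=g_{W_1}+g_{W_2}$ on $V\setminus W$, and $h_{W_i}=h_W+g_{W_{3-i}}$ on $W_i$. The bit of $W$ is the maximum of the bits of its children.
\item At a leaf $v$ with bit $\xi_v$, we have $g_{\{v\}}=\xi_vA[V-v,v]$ and $\xi_vh_{\{v\}}=0$.
\item The bit of the root is $1$.
\end{itemize}
Conversely, a labeling that obeys these rules comes from the vector $\xi$ given by its leaf bits. This follows by induction, upwards for $g$ and the bits, and then downwards for $h$. As $h_{\{v\}}=(A\xi)_v$, this vector is good.

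Introduce a probability distribution on the allowed labels of each node. For each internal node, also introduce a distribution on the allowed joint labels of the node and its children, and require the marginals to agree. By sampling from the root downwards, every solution is a convex combination of valid labelings. The vector $(\xi,A\xi)$ is a linear function of the leaf distributions, and the system has $2^{O(k+1)}n$ inequalities.
\end{proof}

\end{document}
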